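\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\parskip\medskipamount
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}

\title{On control problems with higher-order moments under vanishing commitment: the emergence of jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game behind time-consistent control with higher-order moments. The state follows a scalar linear Brownian equation with deterministic coefficients and a nonzero risk premium. The objective rewards the terminal mean and adds a smooth concave function of the central moments up to an even order $n\ge4$, strictly decreasing in the last one. Each of $N$ successive selves controls the state during one of $N$ equal periods, with no pointwise bound on the control. This game has a unique subgame perfect equilibrium. We show that, as $N\to\infty$, its state converges along subsequences in finite-dimensional distributions, and that the limit may have jumps although the noise is Brownian. Every limit is described by a complementarity system for the cumulants and a lottery at the terminal time. The whole sequence converges if this system has a regular solution. It also converges for $n=4$ under variance aversion at the origin, and for constant linear combinations of moments up to order six. The known Gaussian equilibrium, which ignores odd-order moments, is the limit if an explicit polynomial stays positive. It is not even a subsequential limit if that polynomial takes a negative value. For the mean-variance-skewness-kurtosis objective we find the exact threshold and the limit on both sides of it. Conversely, under a constant risk premium, any nondegenerate Gaussian part of the sign of that premium and any finite set of jump sizes and rates occur for some objective.
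\end{abstract}

\noindent{\bf Keywords:} time-inconsistency, higher-order moment, multi-person differential game, subgame perfect equilibrium, vanishing commitment, endogenous jump

\noindent{\bf AMS2010 classification:} Primary: 93E20, 91G80; Secondary: 91A15, 60F05, 60G51

\section{Introduction}

Dynamic programming fails when an objective depends nonlinearly on conditional expectations, because a plan that is best today need not be best tomorrow. Since \citet{Strotz} and \citet{Pollak}, such a problem has been viewed as a game among the successive selves of the decision maker. In continuous time a single self has no influence on the state, and there are two established ways to give her some:
\begin{itemize}
\item one fixes a deviation, applies it for a time $\varepsilon$, and requires the gain to be at most $o(\varepsilon)$, as in \citet{HJZ} and \citet{BKM};
\item or one gives each self full control of a short period, solves the resulting multi-person game exactly, and lets the length of the periods tend to zero, as in \citet{Yong12,Yong17} and \citet{WYY}.
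\end{itemize}
The first way, by spike variations, leads to tractable equations. The second supplies much of its motivation, and the two are generally expected to agree.

Agreement is known in several settings. \citet{Yong12} and \citet{WYY} justify the limit when the diffusion coefficient is not controlled; with a controlled diffusion their passage to the limit is formal. \citet{Yong17} treats linear-quadratic problems with conditional expectations. For games in discrete time, \citet{Czi} proves convergence for the mean-variance problem. Recently, \citet{Des} obtained first-order convergence of discrete-time equilibria with controlled volatility, given a smooth, uniformly elliptic equilibrium with a strongly concave Hamiltonian. In these results the limit is a diffusion whenever the underlying model is one.

Higher-order moments were brought into this theory by \citet{WLBYW}, whose paper is our starting point. For a linear state equation they found a deterministic control that is both a closed-loop and an open-loop equilibrium against spike variations. It makes the terminal state Gaussian. As a result it is unaffected by preferences for odd-order moments, even though skewness is a main reason for studying such objectives. In their Remark 5.3 they regard this as a mathematical consequence of the model, with no compelling intuition behind it. \citet{WLW} later gave necessary and sufficient conditions for open-loop equilibria. \citet{Wang} examined whether the Gaussian control is a strong equilibrium in the spirit of \citet{HZ} and \citet{HJ}, against constant deviations. He also pointed out that a fixed time lattice calls for optimality uniformly over deviations, which his expansions do not provide.

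We ask what the selves actually do when their periods become short. The answer can differ from the spike-variation answer, for a simple reason. However short her period is, a self can replicate a digital claim on the Brownian increment, and can thus buy a lottery with a prize of order one. A fixed spike deviation does not detect this possibility. That a non-concave objective leads to such bets is an old idea; see \citet{FS} and, in complete markets, \citet{Car}. Its link with skewness and time-inconsistency appears in \citet{Bar} and \citet{ES}. Our one-period analysis combines this concavification with the martingale method of \citet{CH} and the local utility functions of \citet{Mac}. What is new is the limit of the whole backward induction, in which each lottery changes the incentives of all earlier selves.

Our results hold for the linear model of \citet{WLBYW} under the assumptions of Section~\ref{sec:model}: a nonzero risk premium, equal periods, no pointwise bound on the control, and an objective that is concave in the central moments and strictly averse to the highest one, whose order $n$ is even. \emph{Firstly}, the game with $N$ selves has a unique subgame perfect equilibrium (Theorem~\ref{thm:game}). \emph{Secondly}, we describe all its limits (Theorem~\ref{thm:limit}). After a deterministic affine change of variable, each limit is the sum of a Gaussian part, a fair jump part with at most $n/2-1$ jump sizes at any time, and one terminal lottery. The jumps are those that keep a certain polynomial, the cost of a rare bet, nonnegative. Under a regularity condition the limit is unique (Theorem~\ref{thm:unique}). \emph{Thirdly}, we decide when the Gaussian control is the limit, apart from a boundary case (Theorem~\ref{thm:W}). The second-order condition of \citet{WLBYW} says that a polynomial is positive at the origin. What matters is its sign on the whole line, much as the Weierstrass condition complements the Legendre condition in the calculus of variations. This sign depends on the odd-order preferences. \emph{Finally}, we prove convergence of the whole sequence for four moments under variance aversion at the origin, and for constant linear combinations of up to six moments. For the objective
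\[
\kappa\,\text{mean}-\frac{\kappa_2}{2}M_2+\frac{\kappa_3}{6}M_3-\frac{\kappa_4}{24}M_4,\qquad \kappa,\kappa_2,\kappa_4>0,
\]
where $M_j$ is the $j$-th central moment, the Gaussian control is the limit if and only if $\kappa_3^2\le3\kappa_2\kappa_4$. Jumps before the terminal time occur already for $n=4$ with time-dependent weights, and for $n=8$ with constant weights. Under a constant risk premium, every finite set of jump sizes and rates is realized by some objective (Theorem~\ref{thm:converse}).

Section~\ref{sec:model} sets up the game. Section~\ref{sec:game} solves it and proves the estimates needed for compactness. Section~\ref{sec:limit} identifies the limit and compares it with the Gaussian control. Section~\ref{sec:cases} treats particular objectives, and Section~\ref{sec:conclusion} states what remains open.

\section{Model and problem formulation}\label{sec:model}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, let $(\mathcal F_t)$ be its augmented filtration, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. As in Section 5 of \citet{WLBYW}, the state and the objective are
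\begin{align}
dX_t&=(A_tX_t+B_tu_t+C_t)\,dt+(D_tu_t+F_t)\,dW_t,\qquad X_0=x_0,\label{eq:X}\\
J(t,u)&=\kappa\E_t[X_T]+\psi\big(t,\E_t[(X_T-\E_tX_T)^2],\dots,\E_t[(X_T-\E_tX_T)^n]\big).\label{eq:J}
\end{align}
The following assumptions are in force throughout.
\begin{enumerate}
\item $A,B,C,D,F$ are deterministic and continuous, $B_tD_t\ne0$ on $[0,T]$, $\kappa>0$, and $n\ge4$ is even.
\item $\psi\in C^3([0,T]\times\R^{n-1})$ is concave in $z=(z_2,\dots,z_n)$, and $\psi_{z_n}<0$.
\item $|\partial_t\psi|\le L(1+|\psi|+|z|)$ for some constant $L$.
\end{enumerate}
They cover every linear combination of central moments with a negative weight on the $n$-th one. Below, $L$ denotes a constant that may change from line to line and does not depend on $N$ or $k$. Put
\[
\lambda_t=\frac{B_t}{D_t},\qquad \pi_t=e^{\int_t^TA_rdr}(D_tu_t+F_t),\qquad
Y_t=e^{\int_t^TA_rdr}X_t+\int_t^Te^{\int_s^TA_rdr}(C_s-\lambda_sF_s)\,ds .
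\]
Then $dY_t=\pi_t(\lambda_t\,dt+dW_t)$ and $Y_T=X_T$. We use $\pi$ as the control. On any interval it is called admissible if it is progressively measurable and $\E(\int\pi_t^2dt)^{n/2}<\infty$.

\begin{definition}\label{def:game}
Let $h=T/N$ and $t_k=T-kh$. The selves are numbered backward: self $k\in\{1,\dots,N\}$ controls $I_k=[t_k,t_{k-1})$ and maximizes $J(t_k,\cdot)$. A strategy of self $k$ assigns an admissible control on $I_k$ to each admissible control on $[0,t_k)$. A profile of strategies is a \emph{subgame perfect equilibrium} if the following holds for each $k$ and each control on $[0,t_k)$. Given that the later selves follow their strategies, the prescribed control on $I_k$ yields almost surely at least as large a value of $J(t_k,\cdot)$ as any other admissible one.
\end{definition}

\begin{remark}
Some aversion to the highest moment is needed for the game to make sense. For the mean-variance-skewness objective with a nonzero constant weight on the third moment, self $1$ can scale up a skewed claim and make her objective arbitrarily large.
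\end{remark}

Independent gains are best handled through cumulants. For a centered $\xi\in L^n$, let $M[\xi]=(\E\xi^2,\dots,\E\xi^n)$, and let $c[\xi]$ be the vector of its cumulants of orders $2,\dots,n$. Then $M[\xi]=m(c[\xi])$, where the polynomials $m_i$ are defined by the formal identity $\sum_{i\ge0}m_i(c)\theta^i/i!=\exp\big(\sum_{j=2}^nc_j\theta^j/j!\big)$. Let $v(y)=(1,y,\dots,y^{n-2})$, and define
\begin{align*}
R(t,c)&=-\psi(t,m(c)), & S(t,c;x)&=-\sum_{j=2}^n\psi_{z_j}(t,m(c))\,x^j,\\
P(t,c;y)&=R_c(t,c)\cdot v(y), & G(t,c;y)&=y^2P(t,c;y),\\
H(t,c;x,y)&=v(x)\cdot R_{cc}(t,c)\,v(y).
\end{align*}
Primes on $S$, $P$ and $G$ denote derivatives in the last variable. All three have the leading coefficient $-\psi_{z_n}>0$, and $G''(0)=2P(0)$. The polynomial $S$ is the local penalty for deviations from the mean. By the next lemma, $G(y)$ is the cost, per unit of probability, of adding a rare fair bet with prize $y$.

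\begin{lemma}\label{lem:alg}
Fix $(t,c)$ and drop it from the notation.
\begin{enumerate}
\item[(i)] If $c=c[\xi]$ and $U(x)=\E S(x+\xi)$, then $G(y)=U(y)-U(0)-yU'(0)$. For every centered $\eta\in L^n$ independent of $\xi$,
\begin{equation}\label{eq:conc}
R(t,c[\xi+\eta])-R(t,c[\xi])\ge\E G(\eta).
\end{equation}
\item[(ii)] $H=H^0+H^1$, where $H^1(x,y)=-(m_cv(x))\cdot\psi_{zz}\,(m_cv(y))$ is a positive semidefinite kernel, and
\begin{equation}\label{eq:H0}
H^0(x,0)=\frac{G''(x)-G''(0)-xG'''(0)}{2x^2}\quad(x\neq0),\qquad H^0(0,0)=\frac{G''''(0)}{4}.
\end{equation}
If $G\ge0$ and $x,y$ are nonzero zeros of $G$, then
\begin{equation}\label{eq:Hxy}
H^0(x,y)=\frac{G(x+y)}{x^2y^2}+\frac{G''(0)}{xy}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $f=\sum_{i\le n}f_ix^i$, write $\langle f\rangle=\sum_if_im_i(c)$. Since $\partial m_i/\partial c_j=\binom ijm_{i-j}$, we have $\partial_{c_j}\langle f\rangle=\langle f^{(j)}\rangle/j!$. Hence $R_{c_j}=\langle S^{(j)}\rangle/j!$, which equals $U^{(j)}(0)/j!$ when $c=c[\xi]$. This proves the formula for $G$. By concavity of $\psi$, the left side of \eqref{eq:conc} is at least $\E S(\xi+\eta)-\E S(\xi)=\E G(\eta)$.

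Differentiating once more gives $H=H^0+H^1$ with
\[
H^0(x,y)=\sum_{i,j\ge2}\frac{G^{(i+j)}(0)}{i!\,j!}x^{i-2}y^{j-2}.
\]
Taylor's formula now yields \eqref{eq:H0} and
\[
x^2y^2H^0(x,y)=G(x+y)-G(x)-G(y)-yG'(x)-xG'(y)+xyG''(0).
\]
A nonnegative polynomial has zero derivative at its zeros, so \eqref{eq:Hxy} follows.
\end{proof}

We also need a coercivity bound. By concavity, $\psi(t,M[\xi])\le\psi(t,0)-\E S(t,0;\xi)$. Therefore there are $L_0,\delta_0>0$ such that, for all $t$ and all centered $\xi\in L^n$,
\begin{equation}\label{eq:coer}
r(t,\xi):=L_0-\psi(t,M[\xi])\ge1+\delta_0\E\xi^n .
\end{equation}

\section{Equilibrium with finitely many selves: backward induction}\label{sec:game}

In this section we solve the game and show that only the last self takes a risk of order one. Let
\[
\rho_k=\exp\Big(-\int_{I_k}\lambda_t\,dW_t-\frac12\int_{I_k}\lambda_t^2\,dt\Big),\qquad \Delta W_k=W_{t_{k-1}}-W_{t_k}.
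\]
Each $\rho_k$ has mean one and a continuous distribution. Uniformly in $k$,
\begin{equation}\label{eq:rho}
1-\rho_k=\lambda_{t_k}\Delta W_k+o(\sqrt h)\ \text{ in }L^2,\qquad \E|1-\rho_k|^p=O(h^{p/2})\ \text{ for each }p\ge2 .
\end{equation}
Let $\mathbb Q$ be the measure with density $\rho_1\cdots\rho_N$, under which $Y$ is a martingale.

\begin{theorem}\label{thm:game}
The game has a unique subgame perfect equilibrium, up to $dt\otimes d\PP$-null sets. In it, whatever the earlier selves have done,
\[
Y_{t_{k-1}}-Y_{t_k}=\zeta_k+\E[(1-\rho_k)\zeta_k],
\]
where $\zeta_k$ is a centered nonincreasing function of $\rho_k$ with moments of all orders. Put
\[
\xi_0=0,\qquad \xi_k=\zeta_1+\dots+\zeta_k,\qquad c^k=c[\xi_k],\qquad V_k(x)=\E S(t_k,c^k;x+\xi_{k-1}).
\]
Then there is a constant $\ell_k$ such that, almost surely,
\begin{equation}\label{eq:min}
\zeta_k\ \text{ is the unique minimizer of }\ x\mapsto V_k(x)-q_kx,\qquad q_k=\ell_k+\kappa(1-\rho_k).
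\end{equation}
\end{theorem}

\begin{proof}
Suppose that the assertion holds for the selves $1,\dots,k-1$. Their total gain is then a constant plus $\xi_{k-1}$, which is independent of $\mathcal F_{t_{k-1}}$. Let $\Delta$ be the gain from an admissible control on $I_k$, and let $\zeta=\Delta-\E_{t_k}\Delta$. Since $\E_{t_k}[\rho_k\Delta]=0$, we have $\E_{t_k}\Delta=\E_{t_k}[(1-\rho_k)\zeta]$. The conditional law of $(\rho_k,\zeta)$ given $\mathcal F_{t_k}$ belongs almost surely to the convex set $\Pi$ of laws on $\R^2$ whose first marginal is that of $\rho_k$, and whose second marginal is centered with a finite $n$-th moment. Up to a term that self $k$ cannot affect, her objective is the value at this law of
\[
\Phi(p)=\kappa\E^p[(1-\rho)\zeta]+\psi(t_k,M[\zeta+\xi_{k-1}]).
\]
Here $(\rho,\zeta)$ has law $p$ and is independent of $\xi_{k-1}$. The vector $M[\zeta+\xi_{k-1}]$ is affine in $p$, so $\Phi$ is concave.

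By \eqref{eq:coer} and $\E\zeta^n\le\E(\zeta+\xi_{k-1})^n$, a maximizing sequence has bounded $n$-th moments. Along a weakly convergent subsequence, $\E[\rho\zeta]$ and the moments of order below $n$ converge, while $\E\zeta^n$ is lower semicontinuous. Since $\psi_{z_n}<0$, the limit $p^*$ is a maximizer.

Define $c^k$ and $V_k$ from $p^*$. Differentiating $\Phi$ along segments shows that $p^*$ maximizes the linear functional
\[
\Phi_0(p)=\E^p[\kappa(1-\rho)\zeta-V_k(\zeta)]
\]
on $\Pi$. By concavity, $\Phi(p)-\Phi(p^*)\le\Phi_0(p)-\Phi_0(p^*)$. Hence every maximizer of $\Phi$ also maximizes $\Phi_0$.

The polynomial $V_k$ has even degree and a positive leading coefficient. Thus $V_k(x)-qx$ has a unique minimizer $x_k(q)$ for all but countably many $q$. The function $x_k$ is nondecreasing, has at most linear growth, and tends to $\pm\infty$ as $q\to\pm\infty$. Since $\rho_k$ has no atoms, $\ell\mapsto\E x_k(\ell+\kappa(1-\rho_k))$ is continuous, and so vanishes at some $\ell_k$. Adding $\ell_k\E^p\zeta=0$ to $\Phi_0$ and optimizing pointwise, we see that the only maximizer of $\Phi_0$ is the law of $(\rho_k,x_k(q_k))$. It is therefore the only maximizer of $\Phi$. Set $\zeta_k=x_k(q_k)$.

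The claim $\zeta_k+\E[(1-\rho_k)\zeta_k]$ has $\mathbb Q$-mean zero and moments of all orders. By martingale representation under $\mathbb Q$, it is the gain from a unique control on $I_k$. That control is admissible by the Burkholder--Davis--Gundy and H\"older inequalities. It is optimal after every history. Any other optimal control has the conditional law $p^*$, hence the same gain, and so coincides with it. This completes the induction.
\end{proof}

From now on the dependence on $N$ is usually suppressed. We write $G_k=G(t_k,c^k;\cdot)$ and $\varepsilon_k=\E\zeta_k^2+h^2$.

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item[(i)] $\E\xi_k^n\le L$, $\sum_k\varepsilon_k\le L$ and $|\zeta_k|\le L(1+\rho_k)$. For each $p\ge2$ we have $\E|\zeta_k|^p=O(\varepsilon_k)$ and $\E[|\zeta_k|^p;\rho_k>2]=O(h^2)$, uniformly in $k$.
\item[(ii)] For every $y\in\R$,
\begin{equation}\label{eq:Gk}
G_k(y)=\E[V_k(y+\zeta_k)-V_k(\zeta_k)-q_ky]\ge0 .
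\end{equation}
\item[(iii)] For $1\le j<k\le N$,
\begin{equation}\label{eq:window}
\E G_j(\xi_k-\xi_j)\le R(t_j,c^k)-R(t_j,c^j)\le L\sqrt{(k-j)h}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Self $k$ could choose $\zeta=0$. By \eqref{eq:rho}, this gives
\begin{equation}\label{eq:zero}
R(t_k,c^k)\le R(t_k,c^{k-1})+L\sqrt h\,\|\zeta_k\|_2 .
\end{equation}
The third assumption and \eqref{eq:coer} imply $|\partial_tr|\le Lr$. Hence $r_k=r(t_k,\xi_k)$ satisfies $r_k\le e^{Lh}r_{k-1}+L\sqrt h\|\zeta_k\|_2$. Iterating, and using Cauchy--Schwarz and independence, we obtain
\[
r_k\le L+L\|\xi_k\|_2\le L+Lr_k^{1/n}.
\]
So $\E\xi_k^n$ and $\sum_k\varepsilon_k$ are bounded, and the $c^k$ stay in a compact set. In particular, the coefficients of $V_k$ and $G_k$ are bounded, and their leading coefficients are bounded away from zero. By \eqref{eq:min}, $V_k'(\zeta_k)=q_k$. Thus $\ell_k=\E V_k'(\zeta_k)$ is bounded, and $|\zeta_k|\le L(1+\rho_k)$. The remaining bounds in (i) follow from \eqref{eq:rho} by splitting at $\rho_k=2$.

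For (ii), apply Lemma~\ref{lem:alg}(i) with $U(x)=\E V_k(x+\zeta_k)$ and $U'(0)=\E q_k$. The integrand in \eqref{eq:Gk} is nonnegative by \eqref{eq:min}.

The first inequality in (iii) is \eqref{eq:conc}. For the second, sum \eqref{eq:zero} over the periods $j+1,\dots,k$. Then use Cauchy--Schwarz and the Lipschitz continuity of $R$ in $t$ on compact sets.
\end{proof}

The last self receives almost no risk premium, but the premium still breaks ties. Let $\mathcal N$ be standard normal. For a centered $\eta\in L^n$, let $\gamma(\eta)$ be the largest value of $\E[\mathcal N\eta]$ over all couplings.

\begin{lemma}\label{lem:last}
Among the centered laws in $L^n$ that maximize $\psi(T,M[\cdot])$, exactly one maximizes $\gamma$. Let $\zeta^\sharp$ have this law, and put $c^\sharp=c[\zeta^\sharp]$. Then $\zeta_1\to\zeta^\sharp$ in law and with all moments as $N\to\infty$. Moreover, there is a constant $\ell^\sharp$ such that $\zeta^\sharp$ takes its values among the minimizers of $S(T,c^\sharp;x)-\ell^\sharp x$, of which there are at most $n/2$.
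\end{lemma}

\begin{proof}
Put $\vartheta^2=\int_{I_1}\lambda_t^2dt$ and $\mathcal N=\vartheta^{-1}\int_{I_1}\lambda_t\,dW_t$. Then $1-\rho_1=\vartheta\mathcal N+o(\vartheta)$ in $L^2$, and $h=o(\vartheta)$. Realize any centered $\eta\in L^n$ as a nondecreasing function of $\mathcal N$. Optimality of $\zeta_1$ gives
\[
\psi(T,M[\zeta_1])+\kappa\vartheta\,\E[\mathcal N\zeta_1]\ge\psi(T,M[\eta])+\kappa\vartheta\,\gamma(\eta)+o(\vartheta).
\]
By Lemma~\ref{lem:est}(i), each moment of $\zeta_1$ is bounded in $N$. So any subsequential limit $\zeta$ maximizes $\psi(T,M[\cdot])$. If $\eta$ is another maximizer, the same inequality gives $\gamma(\zeta)\ge\liminf\E[\mathcal N\zeta_1]\ge\gamma(\eta)$.

The maximizers form a convex set of laws. The monotone coupling gives
\[
\gamma(\eta)=\int_\R\varphi\big(F_{\mathcal N}^{-1}(F_\eta(x))\big)\,dx,
\]
where $\varphi$ is the normal density and $F_{\mathcal N},F_\eta$ are distribution functions. Since $\varphi\circ F_{\mathcal N}^{-1}$ is strictly concave on $[0,1]$, the functional $\gamma$ is strictly concave in the law. This proves uniqueness and convergence. The last assertion follows by passing to the limit in \eqref{eq:min}.
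\end{proof}

The next lemma is the main compactness result. It excludes both a second large lottery and a burst of small ones in a vanishing time.

\begin{lemma}\label{lem:equi}
If $1\le j_N<k_N\le N$ and $(k_N-j_N)h\to0$, then $\Var(\xi_{k_N}-\xi_{j_N})\to0$. In particular, $\max_{k\ge2}\varepsilon_k\to0$.
\end{lemma}

\begin{proof}
We write $j,k$ for $j_N,k_N$ and pass to subsequences freely. Every partial sum of the $\zeta_i$ has a bounded fourth moment. Hence its variance converges whenever its law does.

\emph{Step 1: $\xi_k-\xi_j$ cannot be split into $n$ consecutive blocks whose variances are all bounded away from zero.} Otherwise the blocks converge in law to independent nondegenerate variables $\eta_1,\dots,\eta_n$, and $G_j$ converges to a nonnegative polynomial $G$ of degree $n$. By \eqref{eq:window} and Fatou's lemma, $\E G(\eta_1+\dots+\eta_n)=0$. So the sum takes at most $n/2$ values. But a sum of $n$ independent nondegenerate variables has at least $n+1$ points in its support.

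\emph{Step 2: for any indices $k=k_N<N$, if $\zeta_k\to0$ in probability, then so does $\zeta_{k+1}$.} Fix $a,\delta>0$. Let $q^+=\ell_k+a\sqrt h$, and let $x^+$ minimize $V_k(x)-q^+x$. By monotonicity of the minimizers, $\zeta_k\ge x^+$ on $\{q_k>q^+\}$. By \eqref{eq:rho} and $\inf|\lambda|>0$, the probability of this event stays bounded away from zero. Therefore $x^+\le\delta$ for large $N$. The two minimality properties give
\[
V_k(y+\zeta_k)-V_k(x^+)\ge q^+(y+\zeta_k-x^+),\qquad V_k(x^+)-V_k(\zeta_k)\ge q_k(x^+-\zeta_k).
\]
Adding them, we find
\[
V_k(y+\zeta_k)-V_k(\zeta_k)-q_ky\ge(q^+-q_k)(y+\zeta_k-x^+).
\]
For $y\ge3\delta$, the right side is at least $a\delta\sqrt h$ on $\{q_k\le\ell_k,\ \zeta_k\ge-\delta\}$, whose probability tends to $1/2$. The left side is always nonnegative. Thus \eqref{eq:Gk} gives $G_k(y)\ge a\delta\sqrt h/3$ for all $y\ge3\delta$ and large $N$. The same bound holds for $y\le-3\delta$, using the slope $\ell_k-a\sqrt h$. Since $\E G_k(\zeta_{k+1})\le L\sqrt h$ by \eqref{eq:window},
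\[
\limsup_N\PP(|\zeta_{k+1}|\ge3\delta)\le\frac{3L}{a\delta}.
\]
Now let $a\to\infty$.

\emph{Step 3: $\max_{k\ge2}\Var\zeta_k\to0$.} Suppose that $\Var\zeta_k$ is bounded away from zero for some indices $k=k_N\ge2$.

If $k\to\infty$, we may assume that the variances of $\zeta_k,\dots,\zeta_{k-n+1}$ all converge. By Step 2 none of the limits is zero. This contradicts Step 1 with $j=k-n$.

Otherwise we may take $k$ constant. Let $\xi_k-\xi_1$ converge in law to $\eta$, taken independent of $\zeta^\sharp$. By \eqref{eq:window}, $\zeta^\sharp+\eta$ also maximizes $\psi(T,M[\cdot])$. Adding an independent centered variable cannot decrease $\gamma$. Lemma~\ref{lem:last} then shows that $\zeta^\sharp+\eta$ has the law of $\zeta^\sharp$. Hence $\Var\eta=0$, again a contradiction.

\emph{Step 4.} Suppose that $\Var(\xi_k-\xi_j)\ge\delta>0$. By Step 3, for large $N$ the sum can be cut into $n$ consecutive blocks of variance at least $\delta/(2n)$. This contradicts Step 1.
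\end{proof}

\section{Limit of vanishing commitment: a complementarity system}\label{sec:limit}

We now let $N\to\infty$. For a path $c(\cdot)$ in $\R^{n-1}$, we write $\bar P_t=P(t,c(t);\cdot)$, and similarly $\bar G_t$ and $\bar H_t$.

\begin{definition}\label{def:system}
A \emph{solution of the limit system} is a triple $(c,\sigma,\nu)$, where $c$ is a continuous path, $\sigma$ is a real function, and $(\nu_t)$ is a measurable family of measures on $\R\setminus\{0\}$, such that $\int_0^T(\sigma_t^2+\int y^2\nu_t(dy))\,dt<\infty$ and
\begin{align}
&c(t)=c^\sharp+\int_t^T\Big(\sigma_s^2\,v(0)+\int y^2v(y)\,\nu_s(dy)\Big)ds&&\text{for all }t,\label{eq:S1}\\
&\bar G_t(y)\ge0&&\text{for all }t,y,\label{eq:S2}\\
&\bar G_t''(0)\,\sigma_t=\kappa\lambda_t,\qquad\int\bar G_t(y)\,\nu_t(dy)=0&&\text{for a.e. }t.\label{eq:S3}
\end{align}
\end{definition}

Thus $\nu_t$ is carried by the nonzero zeros of $\bar G_t$. There are at most $n/2-1$ of them, and they are bounded uniformly in $t$. Let $Y^N$ and $X^N$ denote the equilibrium processes of the game with $N$ selves.

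\begin{theorem}\label{thm:limit}
Every sequence $N\to\infty$ has a subsequence for which the following holds with some solution $(c,\sigma,\nu)$ of the limit system. We have $\max_{1\le k\le N}|c^k-c(t_k)|\to0$, and the finite-dimensional distributions of $(Y^N,W)$ converge to those of $(Y,W)$, where
\begin{equation}\label{eq:Ylim}
Y_t=Y_0+\int_0^t\sigma_s(\lambda_s\,ds+dW_s)+Z_t+\zeta^\sharp\,1_{\{t=T\}} .
\end{equation}
Here $Z$ is a compensated pure-jump process with independent increments and jump intensity $\nu_t(dy)\,dt$, and $W$, $Z$, $\zeta^\sharp$ are independent. In particular, the limit system has a solution.
\end{theorem}

\begin{proof}
\emph{Step 1: compactness.} Define measures on $[0,T]\times\R$ by
\[
\K^N(dt,dy)=\sum_{k=2}^N\delta_{t_k}(dt)\,y^2\,\PP(\zeta_k\in dy).
\]
By Lemma~\ref{lem:est}(i), their masses are bounded. Outside a fixed compact set, they give any fixed polynomial an integral of order $h$. So along a subsequence they converge, against continuous functions of polynomial growth, to a compactly supported measure $\K$. By Lemma~\ref{lem:equi}, the time marginal $\mu$ of $\K$ has no atoms.

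The $j$-th cumulant of $\zeta_k$ differs from $\E\zeta_k^j$ by products of at least two moments of order at least two. The difference is therefore $O(\varepsilon_k^2)$, and $\sum_{k\ge2}\varepsilon_k^2\to0$. Since cumulants add and $\mu$ has no atoms, $c^k-c(t_k)\to0$ uniformly in $k\ge1$, where
\[
c(t)=c^\sharp+\int_{[t,T]\times\R}v(y)\,\K(ds,dy).
\]
This path is continuous, and \eqref{eq:S2} follows from \eqref{eq:Gk}.

\emph{Step 2: an identity for $\K$.} Write $V_k(x)=V_k(0)+V_k'(0)x+x^2\tilde P_k(x)$. Since $\zeta_k$ is centered, the coefficients of $\E V_k(\cdot+\zeta_k)-V_k$ are $O(\varepsilon_k)$. This has two consequences. The coefficients of $\tilde P_k-\bar P_{t_k}$ tend to zero uniformly in $k\ge2$, and
\[
\tilde q_k:=q_k-V_k'(0)=\kappa(1-\rho_k)+e_k,\qquad e_k=\ell_k-V_k'(0)=O(\varepsilon_k).
\]
The first-order condition in \eqref{eq:min}, and comparison with $x=0$, give
\begin{equation}\label{eq:foc}
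\tilde q_k=\zeta_k\big(2\tilde P_k(\zeta_k)+\zeta_k\tilde P_k'(\zeta_k)\big),\qquad
\zeta_k^2\big(\tilde P_k(\zeta_k)^+\big)^2\le\tilde q_k^2 .
\end{equation}
Let $f$ be continuous with compact support. We have $\sum_{k\ge2}e_k^2\to0$. By \eqref{eq:rho} and Lemma~\ref{lem:equi},
\[
\sum_{k\ge2}\E\big[(1-\rho_k)^2|f(t_k,\zeta_k)-f(t_k,0)|\big]\le L\max_{k\ge2}\|f(t_k,\zeta_k)-f(t_k,0)\|_2\to0 .
\]
Hence $\sum_{k\ge2}\E[\tilde q_k^2f(t_k,\zeta_k)]\to\int f\,d\Lambda$, where $\Lambda=\kappa^2\lambda_t^2\,dt\,\delta_0(dy)$. Square the first relation in \eqref{eq:foc} and pass to the limit in both. We obtain
\[
(2\bar P_t(y)+y\bar P_t'(y))^2\,\K=\Lambda,\qquad \bar P_t(y)^2\,\K\le\Lambda .
\]
The inequality shows that $\bar P_t(y)=0$ for $\K$-a.e.\ $(t,y)$ with $y\ne0$. Combining this with the equality at $y=0$ gives
\begin{equation}\label{eq:K}
4\bar P_t(y)^2\,\K(dt,dy)=\kappa^2\lambda_t^2\,dt\,\delta_0(dy).
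\end{equation}

\emph{Step 3: $\mu$ is absolutely continuous.} By \eqref{eq:K}, $dt\le L\,\mu(dt)$. So $\tau(t)=\mu([t,T])$ is continuous and strictly decreasing, and its inverse $t(\tau)$ is Lipschitz. Use $\tau$ as the time variable, and disintegrate $\K=d\tau\,\omega_\tau(dy)$ with probability measures $\omega_\tau$. Then $c$ and the coefficients of $\bar G$ are Lipschitz in $\tau$. For a.e.\ $\tau$,
\[
\frac{dc}{d\tau}=\int v\,d\omega_\tau,\qquad 4\bar P^2\omega_\tau=\kappa^2\lambda^2\Big|\frac{dt}{d\tau}\Big|\,\delta_0 .
\]
A zero of a function at which the derivative is nonzero is isolated. So for a.e.\ $\tau$, every coefficient of $\bar G$ that vanishes at $\tau$ also has zero derivative there. Fix an interior $\tau$ with all these properties, and suppose that $dt/d\tau=0$. We drop $\tau$ and the bars.

The measure $\omega$ is carried by the finite set $\Gamma=\{P=0\}$, and
\begin{equation}\label{eq:dP}
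\frac{d}{d\tau}P(x)=\int H(x,y)\,\omega(dy)\qquad(x\in\R).
\end{equation}
For $x\in\Gamma$ this derivative is zero, by \eqref{eq:S2}. Lemma~\ref{lem:alg}(ii) gives a decomposition $H=H^++H^*$ on $\Gamma\times\Gamma$, in which $H^+\ge0$ pointwise and $H^*$ is positive semidefinite:
\begin{itemize}
\item If $0\notin\Gamma$, take $H^*(x,y)=H^1(x,y)+G''(0)/(xy)$.
\item If $0\in\Gamma$, take $H^*=H^1$. In this case $G\ge0$ forces $G''(0)=G'''(0)=0$ and $G''''(0)\ge0$, and $G''\ge0$ on $\Gamma$. So the values in \eqref{eq:H0} are nonnegative.
\end{itemize}
In both cases $H^+(x,y)=G(x+y)/(x^2y^2)$ when $xy\ne0$.

Integrating \eqref{eq:dP} against $\omega$ shows that $\iint H^+d\omega\,d\omega=\iint H^*d\omega\,d\omega=0$. Semidefiniteness then gives $\int H^*(x,y)\,\omega(dy)=0$ for all $x\in\Gamma$. Consequently
\[
\int H^+(x,y)\,\omega(dy)=0\qquad\text{for all }x\in\Gamma .
\]
If $\omega$ had an atom at some $y>0$, then $x=\max\Gamma$ would give $G(x+y)>0$, which is impossible. Negative atoms are excluded by taking $x=\min\Gamma$.

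So $\omega=\delta_0$, $0\in\Gamma$ and $H^1(0,0)=0$. The last equality implies $H^1(\cdot,0)\equiv0$. Now \eqref{eq:dP} and \eqref{eq:H0} give $dG/d\tau=G''/2$. Let $y^j$ be the lowest monomial present in $G$; here $j\ge4$. The coefficient of $y^{j-2}$ vanishes and has a nonzero derivative, contrary to the choice of $\tau$.

Hence $dt/d\tau\ne0$ a.e. If $E\subset[0,T]$ is a Lebesgue null Borel set, then $\int_{\tau(E)}|dt/d\tau|\,d\tau=0$, and so $\mu(E)=|\tau(E)|=0$. We may therefore write $\K=dt\,\K_t(dy)$. By \eqref{eq:K}, $\bar P_t(0)>0$ a.e., and $\K_t(\{0\})=\sigma_t^2$ with $\sigma_t=\kappa\lambda_t/\bar G_t''(0)$. Setting $\nu_t=y^{-2}\K_t$ on $\R\setminus\{0\}$ gives \eqref{eq:S1} and \eqref{eq:S3}.

\emph{Step 4: the state process.} Fix $0\le s<t\le T$, and let $\sum$ run over the $k\ge2$ with $t_k\in[s,t)$. Since $\E\zeta_k=0$, we have $\kappa\E[(1-\rho_k)\zeta_k]=\E[\tilde q_k\zeta_k]$. By \eqref{eq:foc} and Step 2,
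\[
\sum\E[(1-\rho_k)\zeta_k]\to\frac1\kappa\int_{[s,t)\times\R}(2\bar P+y\bar P')\,d\K=\int_s^t\lambda_r\sigma_r\,dr .
\]
The same calculation with the weights $1/\lambda_{t_k}$, together with \eqref{eq:rho}, gives $\sum\E[\zeta_k\Delta W_k]\to\int_s^t\sigma_r\,dr$.

For real $a,b$, let $\chi_k=\E e^{i(a\zeta_k+b\Delta W_k)}-1$. Then $|\chi_k|=O(\varepsilon_k+h)$, and
\[
\chi_k=\E[e^{ia\zeta_k}-1-ia\zeta_k]-\tfrac12b^2h-ab\,\E[\zeta_k\Delta W_k]+O\big(h^2+\E[\zeta_k^2|\Delta W_k|+|\zeta_k|\Delta W_k^2]\big).
\]
The errors sum to $o(1)$. Indeed, $\sum\E[|\zeta_k|\Delta W_k^2]=O(\sqrt h)$ by Cauchy--Schwarz. Splitting at $|\Delta W_k|=\delta$ gives $\sum\E[\zeta_k^2|\Delta W_k|]\le L\delta+o(1)$ for each $\delta>0$. Therefore
\[
\prod(1+\chi_k)\to\exp\int_s^t\Big(-\tfrac12(a\sigma_r+b)^2+\int(e^{iay}-1-iay)\,\nu_r(dy)\Big)dr .
\]
Different periods are independent. The last one contributes $(\zeta^\sharp,0)$ to $(Y,W)$, by Lemma~\ref{lem:last}. Finally, for $t\in I_k$ with $k\ge2$, the difference $Y^N_t-Y^N_{t_k}$ is a $\mathbb Q$-conditional expectation of the gain of self $k$. That gain tends to zero in $L^1(\mathbb Q)$, so the difference tends to zero in probability. This proves \eqref{eq:Ylim}.
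\end{proof}

\begin{remark}
Conditions \eqref{eq:S2}--\eqref{eq:S3} say that $(\sigma_t,\nu_t)$ maximizes the Hamiltonian
\[
\kappa\lambda_t\sigma-\tfrac12\bar G_t''(0)\sigma^2-\int\bar G_t(y)\,\nu(dy).
\]
The first two terms are those found by spike variations. The third is the term that would appear if fair jump bets of every size were available. The original model has no such bets; the selves produce them by trading within their periods.
\end{remark}

\begin{definition}
A solution of the limit system is \emph{regular} if the following holds for every $t\in[0,T]$. We have $\bar P_t(0)>0$, each real zero $y_i$ of $\bar P_t$ satisfies $\bar P_t''(y_i)>0$, and the matrix $(\bar H_t(y_i,y_j))$ is positive definite.
\end{definition}

The last two conditions are void when there is no zero. When there is only one, positive definiteness follows from $\bar P_t(0)>0$ and \eqref{eq:Hxy}.

\begin{theorem}\label{thm:unique}
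If the limit system has a regular solution, then it has no other solution. In this case the convergence in Theorem~\ref{thm:limit} holds along the whole sequence.
\end{theorem}

\begin{proof}
We use a monotonicity estimate of the kind familiar from rate-independent evolutions; compare \citet{MT}. Let $c$ be regular, and let $\tilde c$ belong to any solution. Suppose that they agree on $[t_*,T]$, with $t_*>0$. It suffices to show that they agree slightly to the left of $t_*$. A dot denotes $-d/dt$.

By the implicit function theorem, the zeros of $\bar P_{t_*}$ extend to $C^2$ local minimizers $y_i(t,c)$ of $P(t,c;\cdot)$ for $(t,c)$ near $(t_*,c(t_*))$. In this neighborhood, $P(t,c;\cdot)$ is nonnegative exactly when all $g_i(t,c)=P(t,c;y_i(t,c))$ are, and then its zeros are among the $y_i$. Also $\partial_cg_i=R_{cc}v(y_i)$. Let $\mathsf V(t,c)$ be the matrix with columns $v(y_i)$, let $\mathsf H(t,c)=(H(y_i,y_j))$, and let $p_i=y_i^2\nu_t(\{y_i\})$. Both solutions satisfy
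\begin{equation}\label{eq:lcp}
\dot c=b+\mathsf Vp,\qquad \dot g=f+\mathsf Hp,\qquad p\ge0,\quad g\ge0,\quad p\cdot g=0 .
\end{equation}
Here $b=\kappa^2\lambda_t^2v(0)/(4P(t,c;0)^2)$ and $f=-\partial_tg+(\partial_cg)b$ are bounded and Lipschitz in $c$. The matrices $\mathsf V$ and $\mathsf H$ are $C^1$, and $\mathsf H$ is symmetric and uniformly positive definite.

Since $\dot g_i=0$ a.e.\ on $\{g_i=0\}$, we have $p\cdot\mathsf Hp=-p\cdot f$. So $p$ is bounded and $c$ is Lipschitz. The same holds for $\tilde p$ and $\tilde c$. Put $d=\tilde c-c$ and $e=\tilde g-g=O(|d|)$. With $\mathsf V,\mathsf H$ evaluated along $c$,
\[
\dot d=\mathsf V(\tilde p-p)+O(|d|),\qquad \dot e=\mathsf H(\tilde p-p)+O(|d|).
\]
Hence $w=d-\mathsf V\mathsf H^{-1}e$ satisfies $\dot w=O(|d|)$. Moreover, $e\cdot(\tilde p-p)=-\tilde g\cdot p-g\cdot\tilde p\le0$. The function $\mathcal E=|w|^2+e\cdot\mathsf H^{-1}e$ therefore satisfies
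\[
\dot{\mathcal E}\le L|d|^2\le L\mathcal E,\qquad \mathcal E(t_*)=0 .
\]
Gronwall's inequality gives $d=0$. Finally, $c$ determines $\sigma$ by \eqref{eq:S3}, and it determines $\nu$ by $p=\mathsf H^{-1}(\dot g-f)$.
\end{proof}

\begin{remark}\label{rem:nonunique}
Without positive definiteness the limit system can have several solutions. Take $\lambda$ constant and $\psi=-\sum_ja_jz_j+(T-t)z_2$, where
\[
\sum_ja_jx^j=x^2(x-2)^2(x-3)^2\big(\delta+x^2(x-4)^2(x-6)^2\big).
\]
Then $\zeta^\sharp=0$, and the zeros of $\bar P_T$ are $2$ and $3$. By \eqref{eq:Hxy}, $\mathsf H_{11}$ and $\mathsf H_{22}$ are positive and $O(\delta)$, while $\mathsf H_{12}$ stays bounded away from zero. Fix a small $\delta>0$, and then take $\kappa$ so small that $f$ is close to $(-1,-1)$. For small $T$, each of the feedback rules $p=(-f_1/\mathsf H_{11},0)$ and $p=(0,-f_2/\mathsf H_{22})$ yields a solution of \eqref{eq:lcp}.
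\end{remark}

We can now compare the game with spike variations. Suppose that a continuous function $\sigma^g$ satisfies, for all $t\in[0,T]$,
\begin{equation}\label{eq:gauss}
c^g(t)=v(0)\int_t^T(\sigma^g_s)^2ds,\qquad P(t,c^g(t);0)>0,\qquad 2P(t,c^g(t);0)\,\sigma^g_t=\kappa\lambda_t .
\end{equation}
These are the conditions of Theorems 5.2 and 5.9 of \citet{WLBYW}, with $\sigma^g=D\beta$ in their notation. We call $\pi=\sigma^g$ the \emph{Gaussian control}, and denote its terminal state by $X_T^g$.

\begin{theorem}\label{thm:W}
Assume \eqref{eq:gauss}.
\begin{enumerate}
\item[(i)] If $P(t,c^g(t);y)>0$ for all $(t,y)\in[0,T]\times\R$, then the whole sequence converges, with $\sigma=\sigma^g$, $\nu=0$ and $\zeta^\sharp=0$. Moreover, $X^N_T\to X_T^g$ in $L^2$.
\item[(ii)] If $P(t,c^g(t);y)<0$ for some $(t,y)$, then no subsequence of $X_T^N$ converges in law to a Gaussian variable. Every limit has $\nu\ne0$ or $\zeta^\sharp\ne0$.
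\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:conc} with $\xi=0$ and $t=T$, the only maximizer of $\psi(T,M[\cdot])$ is zero. So $\zeta^\sharp=0$, and $(c^g,\sigma^g,0)$ is a regular solution. Theorem~\ref{thm:unique} applies. The mean and variance of $X_T^N$ converge to those of $X_T^g$. Joint convergence with $W$ and the bound on fourth moments give $\E[\xi_N\int f\,dW]\to\int f\sigma^gdt$ for step functions $f$. By density this also holds for $f=\sigma^g$. Expanding $\E(X_T^N-X_T^g)^2$ proves the claim.

(ii) Suppose that a limit has $\nu=0$ and $\zeta^\sharp=0$. Then $c$ and $c^g$ solve the same differential equation with the same terminal value. Its right side is locally Lipschitz in $c$ near the graph of $c^g$. Hence $c=c^g$, which contradicts \eqref{eq:S2}.

By the theorem of \citet{Cra}, independent summands of a Gaussian variable are Gaussian, possibly degenerate. So a Gaussian $Y_T$ in \eqref{eq:Ylim} would force $\nu=0$. It would also force $\zeta^\sharp=0$, because $\zeta^\sharp$ is centered and takes finitely many values.
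\end{proof}

\begin{example}\label{ex:body}
Let $\psi=\sum_{j=2}^n(-1)^{j+1}\kappa_jz_j/j!$, where all $\kappa_{2j}\ge0$ and $\kappa_2,\kappa_n>0$. The Gaussian control exists and does not depend on the odd weights $(\kappa_3,\kappa_5,\dots,\kappa_{n-1})$; see Example 5.6 of \citet{WLBYW}. Let $\mathcal C$ be the set of odd weights for which $P(t,c^g(t);y)\ge0$ for all $(t,y)$.

The polynomial $P$ is affine in these weights, so $\mathcal C$ is closed and convex. It is bounded, because at $t=T$ the odd part of $P$ must be dominated by its even part. When the odd weights vanish, $P\ge\kappa_2/2+\kappa_ny^{n-2}/n!$. Hence $\mathcal C$ is a neighborhood of the origin, and $P>0$ for weights in its interior. Thus the Gaussian control is the limit in the interior of a compact convex set of odd-order preferences, and is not a subsequential limit anywhere outside that set.
\end{example}

\section{Particular cases}\label{sec:cases}

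\subsection{Objectives with four moments}

\begin{theorem}\label{thm:four}
If $n=4$ and $\psi_{z_2}(T,0)<0$, then the limit system has exactly one solution, and it is regular. The whole sequence converges, and there is at most one jump size at each time $t<T$.
\end{theorem}

\begin{proof}
Take any solution. If $\zeta^\sharp=0$, then $\bar G_T''(0)=-2\psi_{z_2}(T,0)>0$. Otherwise the quartic $S(T,c^\sharp;x)-\ell^\sharp x$ has two distinct minimizers. Its second derivative is positive at both, so $\bar G_T''(0)=\E S''(T,c^\sharp;\zeta^\sharp)>0$.

Suppose that $\bar P_t(0)$ vanishes somewhere, and let $t_*<T$ be the last such time. By \eqref{eq:S2}, $\bar P_{t_*}$ is a positive multiple of $y^2$. As $t\downarrow t_*$, any zeros of $\bar P_t$ tend to $0$, and $\sigma_t^2\to\infty$. For a.e.\ $t$,
\[
-\frac{d}{dt}\bar P_t(0)=-\partial_tP(t,c(t);0)+\sigma_t^2\bar H_t(0,0)+\int y^2\bar H_t(0,y)\,\nu_t(dy).
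\]
Since $\bar H_{t_*}(0,0)\ge\bar G_{t_*}''''(0)/4>0$, the right side is positive for $t$ slightly larger than $t_*$. This gives $\bar P_t(0)<0$ there, a contradiction.

So $\bar P_t(0)>0$ throughout. A nonnegative quadratic has at most one zero, and its second derivative is positive. The solution is therefore regular, and Theorem~\ref{thm:unique} applies.
\end{proof}

\begin{example}\label{ex:poisson}
Let $\lambda$ be constant, $\kappa_3\ne0$, $\kappa_4>0$ and $w=\kappa_3^2/(3\kappa_4)$. Consider an agent whose variance aversion grows with time:
\[
\psi=-\frac{w-a(T-t)}{2}\,z_2+\frac{\kappa_3}{6}z_3-\frac{\kappa_4}{24}z_4,\qquad a>\frac{\kappa_4\kappa^2\lambda^2}{2w^2},\quad aT<w .
\]
Put $y_*=2\kappa_3/\kappa_4$. When $c_2(t)=2a(T-t)/\kappa_4$, we have $\bar P_t(y)=\kappa_4(y-y_*)^2/24$. The only centered law on $\{0,y_*\}$ is $\delta_0$, so $\zeta^\sharp=0$. The solution of the limit system is thus
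\[
\sigma=\frac{\kappa\lambda}{w},\qquad \nu=\frac{2a/\kappa_4-\sigma^2}{y_*^2}\,\delta_{y_*}.
\]
The continuous equilibrium processes converge to a Brownian motion with drift plus an independent compensated Poisson process. The jumps have the sign of the preference for skewness.
\end{example}

\subsection{Linear combinations of central moments}

Here $\psi=-\sum_{j=2}^na_jz_j$ with constants $a_j$ and $a_n>0$. Then $S(x)=\sum_ja_jx^j$ does not depend on $(t,c)$, and $H^1=0$.

The terminal lottery is explicit. Let $x_-\le0\le x_+$ be the smallest and largest minimizers of $S(x)-\ell^\sharp x$. Here $\ell^\sharp$ is the slope at $0$ of the convex envelope of $S$. The maximizers of $\psi(T,M[\cdot])$ are the centered laws on the set of minimizers. Each of them can be turned into the centered law on $\{x_-,x_+\}$ by adding conditionally centered noise, which does not decrease $\gamma$. Hence $\zeta^\sharp$ has the centered law on $\{x_-,x_+\}$. In particular, $\zeta^\sharp=0$ if $x_-x_+=0$.

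\begin{theorem}\label{thm:six}
For such an objective with $n\in\{4,6\}$, the whole sequence converges and $\nu=0$. Let $Q(\alpha)=\E S''(\zeta^\sharp+\sqrt\alpha\,\mathcal N)$, with $\mathcal N$ independent of $\zeta^\sharp$. Then, for a.e.\ $t$,
\[
\sigma_t=\frac{\kappa\lambda_t}{Q(\alpha_t)},\qquad\text{where }\alpha_t\ge0\text{ solves}\quad\int_0^{\alpha_t}Q(\alpha)^2\,d\alpha=\kappa^2\int_t^T\lambda_s^2\,ds .
\]
\end{theorem}

\begin{proof}
Take any solution. For a.e.\ $t$ we have $\bar P_t(0)>0$, and the time derivative of $\bar P_t(x)$ vanishes at each zero $x$ of $\bar P_t$. That is,
\begin{equation}\label{eq:six}
\sigma_t^2\bar H_t(x,0)+\int y^2\bar H_t(x,y)\,\nu_t(dy)=0 .
\end{equation}
For such a zero, write $\bar G_t(xr)=r^2(r-1)^2(b_0+b_1r+b_2r^2)$. The last factor is nonnegative and $b_0>0$, so $2|b_1|\le4\sqrt{b_0b_2}\le4b_0+b_2$. By \eqref{eq:H0},
\[
x^4\bar H_t(x,0)=6b_0-2b_1+b_2>0 .
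\]
Now integrate \eqref{eq:six} against $x^2\nu_t(dx)$. The double integral is nonnegative by \eqref{eq:Hxy}, and $\sigma_t\ne0$. Hence $\nu_t=0$.

With $\alpha_t=\int_t^T\sigma_s^2ds$, we then have $\bar G_t''(0)=Q(\alpha_t)$. Squaring the first condition in \eqref{eq:S3} and integrating gives the stated equation. It determines $\alpha_t$, because $Q$ is a nonzero polynomial.
\end{proof}

\begin{example}
For the mean-variance-skewness-kurtosis objective, $S(x)=\kappa_2x^2/2-\kappa_3x^3/6+\kappa_4x^4/24$ with $\kappa_2,\kappa_4>0$. If $\kappa_3^2\le3\kappa_2\kappa_4$, then $S\ge0$, and $S$ has at most one nonzero zero. So $\zeta^\sharp=0$.

If $\kappa_3^2>3\kappa_2\kappa_4$, put $b=\kappa_3/\kappa_4$ and $d^2=3b^2-6\kappa_2/\kappa_4>b^2$. Up to an affine function, $S$ equals $\kappa_4((x-b)^2-d^2)^2/24$. Thus $\zeta^\sharp$ takes the values $b\pm d$ and has variance $d^2-b^2$. In both cases Theorem~\ref{thm:six} gives
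\[
\sigma_t=\kappa\lambda_t\Big(\hat\kappa_2^3+\frac32\kappa_4\kappa^2\int_t^T\lambda_s^2\,ds\Big)^{-1/3},\qquad
\hat\kappa_2=\max\Big\{\kappa_2,\ \frac{\kappa_3^2}{\kappa_4}-2\kappa_2\Big\}.
\]
The formula in Example 5.6 of \citet{WLBYW} has $\kappa_2$ in place of $\hat\kappa_2$. It therefore describes the limit exactly when $\kappa_3^2\le3\kappa_2\kappa_4$. Beyond this threshold the last self gambles, and in the limit the exposure to the risk premium is reduced at every earlier date.
\end{example}

\begin{example}\label{ex:eight}
The restriction $n\le6$ in Theorem~\ref{thm:six} is sharp. Let $\lambda$ be constant and
\begin{align*}
S(x)&=x^2(1-x)^2\big(1+10(1-x)^2(1+4x+10x^2)\big)\\
&=11x^2-2x^3+x^4-200x^5+450x^6-360x^7+100x^8 .
\end{align*}
The agent likes every odd moment and dislikes every even one, as in \citet{SH}. Here $\zeta^\sharp=0$. The only zero of $\bar P_T$ is $y=1$, and it is exactly double. Formulas \eqref{eq:H0} and \eqref{eq:Hxy} give $\bar H_T(1,0)=-4$ and $\bar H_T(1,1)=1986$.

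By continuity, every solution is regular near $T$. In terms of the time to go, the system does not depend on $T$. So the whole sequence converges when $T$ is small. In \eqref{eq:lcp} we have $f=\sigma^2H(y,0)<0$ and $g(T)=0$. Since $\dot g<0$ wherever $g>0$, it follows that $g\equiv0$ and $p=-f/\mathsf H>0$. The limit thus has a positive jump rate at almost every date. As $t\uparrow T$, the jump size tends to $1$ and the rate tends to $2\sigma_T^2/993$.

For any fixed $T$, the inequality $H(1,0)<0$ also makes $P(t,c^g(t);1)$ negative for $t$ close to $T$. This negative value persists under small changes of the weights. Near $S(x)+\delta x^2$, with $\delta>0$ small, the penalty is positive away from the origin, so $\zeta^\sharp=0$. By Theorem~\ref{thm:W}(ii), every limit has $\nu\ne0$ for a nonempty open set of constant weights.
\end{example}

\subsection{Prescribed jump sizes and rates}

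The last result shows that the bound $n/2-1$ on the number of jump sizes is attained, and that the sizes and rates are unrestricted.

\begin{theorem}\label{thm:converse}
Let $\lambda$ be constant. Let $\sigma$ be a constant with $\sigma\lambda>0$, and let $\nu=\sum_{i=1}^lr_i\delta_{y_i}$ with $l\ge1$, distinct nonzero $y_i$, and $r_i>0$. Then there is a function $\psi$ satisfying the standing assumptions with $n=2l+2$ for which the whole sequence converges to \eqref{eq:Ylim}, with these $\sigma$ and $\nu$ and with $\zeta^\sharp=0$.
\end{theorem}

\begin{proof}
Define $c(t)$ by \eqref{eq:S1} with $c^\sharp=0$, and put
\[
G_*(y)=\frac{\kappa\lambda}{2\sigma}\,y^2\prod_{i=1}^l\Big(1-\frac y{y_i}\Big)^2=\sum_{j=2}^ng_jy^j .
\]
The triangular system $\sum_{i\ge j}\binom ijm_{i-j}(c(t))\,a_i(t)=g_j$ determines polynomials $a_2(t),\dots,a_n(t)$, with $a_n=g_n>0$. For $\beta>0$, let
\[
\psi(t,z)=-\sum_{j=2}^na_j(t)z_j-\frac\beta2\sum_{j=2}^{n-1}\big(z_j-m_j(c(t))\big)^2 .
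\]
The standing assumptions hold, and $\bar G_t=G_*$ for all $t$. Also
\[
\psi(T,M[\eta])\le-\E G_*(\eta)-\frac\beta2(\E\eta^2)^2,\qquad \psi(T,0)=0,
\]
so $\zeta^\sharp=0$. Hence $(c,\sigma,\nu)$ solves the limit system.

The kernel $H^0$ depends only on $G_*$. The matrix $(H^1(y_i,y_j))$ is $\beta$ times the Gram matrix of the vectors formed by the first $n-2$ components of $m_cv(y_i)$. These vectors are linearly independent for every $t$, because $m_c$ is unit lower triangular and the $y_i$ are distinct. For large $\beta$ the solution is therefore regular, and Theorem~\ref{thm:unique} applies.
\end{proof}

\section{Concluding remark}\label{sec:conclusion}

For the linear problem with higher-order moments, spike variations and the multi-person game can lead to different solutions. Under our assumptions, every limit of the game solves \eqref{eq:S1}--\eqref{eq:S3}. That system adds a global sign condition to the known equilibrium equation, and enforces it by jumps. It is through this condition that skewness and the other odd-order moments affect the equilibrium.

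Several questions remain. We have not proved that the whole sequence converges for every $\psi$. Remark~\ref{rem:nonunique} shows that a general proof would need a selection principle beyond the limit system. The boundary case of Theorem~\ref{thm:W} is settled only when Theorem~\ref{thm:unique} or Theorem~\ref{thm:six} applies. Random coefficients, non-concave $\psi$ and bounds on the control are not treated here.

\end{document}
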